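\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Whole-Sequence Convergence and Sharp Complexity of the Learned Inexact Descent Algorithm for Almost Every Sinogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Efficient Learned Descent Algorithm (ELDA) for low-dose CT is known to have a subsequence whose accumulation points are Clarke stationary. We prove that all accumulation points of the iterates are stationary. If the system matrix has full column rank, then for almost every sinogram the whole sequence converges, from every starting point and for every learned update. No Kurdyka--\L ojasiewicz inequality or constraint qualification is assumed. For a fixed model, the mean number of iterations needed to reach tolerance $\epsilon$ is $O(\epsilon^{-1}\log\epsilon^{-1})$, and with short trial steps the iterates converge at the rate $O(1/k)$. For definable networks, with any matrix and any sinogram, we lower the known exponents $4$ for ELDA and $3$ for its recent modification to $5/2$ and $2$. Examples show that these rates and exponents are sharp. The exceptional set of sinograms cannot be removed: ELDA can oscillate forever on a semialgebraic problem in the plane.
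\end{abstract}

\section{Introduction}

Lowering the X-ray dose in computed tomography (CT) makes the measured sinogram noisy, so the quality of the image depends heavily on the regularizer. Learned descent algorithms represent the regularizer by a neural network and minimize the resulting nonsmooth nonconvex objective by a safeguarded iteration. One of their main attractions is that the iteration comes with a convergence theorem.

Zhang, Alvandipour, Xia, Zhang, Ye and Chen \cite{elda} introduced such a method, ELDA. It descends on a smoothed objective and shrinks the smoothing parameter whenever the gradient is small. Their main theorem concerns the iterates at which the parameter shrinks: this subsequence has accumulation points, and each is Clarke stationary. The theorem leaves open what happens to the other iterates, whether the reconstructed images have a limit, and how fast they approach it.

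This paper answers these questions for the unchanged algorithm. We use the hypotheses of \cite{elda} on the model, and we make explicit a lower bound on the trial step sizes. The contributions are as follows.
\begin{itemize}
\item Every accumulation point of the whole sequence is Clarke stationary (Theorem \ref{thm:all}).
\item For almost every linear perturbation of the objective, every bounded run converges (Theorem \ref{thm:main}). If the system matrix has full column rank, this covers every run for almost every sinogram (Corollary \ref{cor:ct}). Under a descent condition (S), which holds for short trial steps and for the modified ELDA of \cite{cdy}, the iterates converge at the rate $O(1/k)$.
\item We improve the dependence of the iteration count on the tolerance, as shown in Table \ref{tab}.
\item We show that these rates are sharp, and that convergence for \emph{every} sinogram is false even for semialgebraic data (Section \ref{sec:ex}).
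\end{itemize}

\begin{table}[h]
\centering
\caption{Iterations needed to reach tolerance $\epsilon$. The constants in the last two columns depend on the model, including its dimension.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & Known \cite{cdy} & Definable model, all data & General model, generic data\\
\midrule
ELDA & $O(\epsilon^{-4})$ & $O(\epsilon^{-5/2})$ & $O(\epsilon^{-1}\log\epsilon^{-1})$ in the mean\\
With (S) & $O(\epsilon^{-3})$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-1})$ almost everywhere\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:method} recalls the model and the algorithm. Section \ref{sec:conv} contains the lemmas and theorems. Section \ref{sec:ex} gives the examples.

\section{Related Works}\label{sec:rel}

ELDA grew out of the Learnable Descent Algorithm \cite{lda}, which combines Nesterov's smoothing with the parameter reduction rule of smoothing gradient methods \cite{chen12}. The two-block extensions \cite{lpam,lama} come with the same kind of subsequential theorem. Chen, Ding and Ye \cite{cdy} recently strengthened the line search test of ELDA and thereby reduced its complexity bound from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$. The order $\epsilon^{-3}$ is also that of the variable smoothing method of B\"ohm and Wright \cite{bw}.

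For variable smoothing with a prescribed schedule, whole-sequence convergence has been proved under the Kurdyka--\L ojasiewicz (KL) property by Tao \cite{tao2} and by Xu, Li and Pong \cite{xlp}. Without that property, Tao \cite{tao1} constructed nonconvergent examples by Whitney extension. ELDA differs from these methods in two ways. Its schedule is chosen by the iterates. Also, its line search only asks for a decrease proportional to the squared step length, although the step size may tend to zero. Proposition \ref{prop:osc} shows that the KL property does not force ELDA to converge.

Generic regularity under linear perturbations goes back to Spingarn and Rockafellar \cite{sr}, who used Sard's theorem. Drusvyatskiy and Lewis \cite{dl} proved generic nondegeneracy for convex and lower-$C^2$ functions. Drusvyatskiy, Ioffe and Lewis \cite{dil} described the generic critical points of semialgebraic functions. Lemma \ref{lem:eb} belongs to this line of work, and its last step follows the usual argument for error bounds at noncritical multipliers \cite{is}. It gives a bound that is uniform in the smoothing parameter, for $C^{1,1}$ data whose active gradients may be linearly dependent.

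We borrow several other ideas. Measuring stationarity at a nearby proximal point is the approach of Davis and Drusvyatskiy \cite{dd}. Grouping small steps into windows of fixed total step size is standard in stochastic approximation; see \cite{tadic}. Counting near-critical values is the theme of Yomdin's quantitative Sard theorem \cite{yomdin}, and the curve used in Theorem \ref{thm:def} is a device of Kurdyka \cite{kurdyka}. Random linear perturbations have also been used recently to find stationary points in stochastic convex optimization \cite{ads}.

\section{Method}\label{sec:method}

The model and the algorithm in this section are those of \cite{elda}.

\subsection{Reconstruction Model and Regularization Term}

The objective is
\begin{equation}\label{eq:model}
\phi(x)=F(x)+\sum_{i=1}^m\|g_i(x)\|,\qquad F=f+\lambda\bar r,\qquad x\in\R^n .
\end{equation}
In CT, $f(x)=\frac12\|Ax-b\|^2$, with system matrix $A$ and sinogram $b$. The features $g_i:\R^n\to\R^d$ are the outputs of a trained network $g=(g_1,\dots,g_m)$. The nonlocal term is
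\[
\bar r(x)=\sum_{(i,j)}\|\hat g_i(x)-\hat g_j(x)\|^2\exp\big(-\|\hat g_i(x)-\hat g_j(x)\|^2/\delta^2\big),
\]
where each $\hat g_i$ stacks several features. The network, $\lambda$ and $\delta>0$ are fixed and do not depend on $b$.

For $\eps>0$ let $H_\eps(t)=t^2/(2\eps)$ if $0\le t\le\eps$, and $H_\eps(t)=t-\eps/2$ if $t>\eps$. The smoothed objective and regularizer are
\[
\phi_\eps=F+\sum_{i=1}^mH_\eps(\|g_i\|),\qquad r_\eps=\phi_\eps-f .
\]

\subsection{Inexact Learned Descent Algorithm}

Fix parameters $\rho,\gamma\in(0,1)$ and $\eps_0,\sigma,c,\iota,\tau>0$. Given $x_k$, $\eps_k$ and a trial step size $\alpha_k>0$, ELDA proceeds as follows.
\begin{enumerate}
\item Form a candidate $u_{k+1}$. Set $x_{k+1}=u_{k+1}$ (a \emph{$u$-step}) if
\begin{equation}\label{eq:u}
\|\nabla\phi_{\eps_k}(x_k)\|\le c\|u_{k+1}-x_k\|
\quad\text{and}\quad
\phi_{\eps_k}(x_k)-\phi_{\eps_k}(u_{k+1})\ge\tfrac\iota2\|u_{k+1}-x_k\|^2 .
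\end{equation}
\item Otherwise set $x_{k+1}=x_k-h_k\nabla\phi_{\eps_k}(x_k)$ (a \emph{$v$-step}), where $h_k$ is the first of $\alpha_k,\rho\alpha_k,\rho^2\alpha_k,\dots$ for which
\begin{equation}\label{eq:v}
\phi_{\eps_k}(x_k)-\phi_{\eps_k}(x_{k+1})\ge\tau\|x_{k+1}-x_k\|^2 .
\end{equation}
\item If $\|\nabla\phi_{\eps_k}(x_{k+1})\|<\sigma\gamma\eps_k$, set $\eps_{k+1}=\gamma\eps_k$. Otherwise set $\eps_{k+1}=\eps_k$.
\end{enumerate}
The \emph{exact candidate} is $u_{k+1}=z_{k+1}-\tau_k\nabla r_{\eps_k}(z_{k+1})$, where $z_{k+1}=x_k-\alpha_k\nabla f(x_k)$ and $\tau_k>0$ is a second step size. In \cite{elda}, $\nabla r_{\eps_k}$ may be replaced here by a learned approximation. In Section \ref{sec:conv} the candidate is an arbitrary vector.

A \emph{run} is an infinite sequence generated in this way. \emph{Stage} $l\ge0$ consists of the indices $k$ with $\eps_k=\bar\eps_l:=\eps_0\gamma^l$. We write them as $k_{l-1}<k\le k_l$, with $k_{-1}=-1$. The \emph{checkpoints} $x_{k_l+1}$ form the subsequence studied in \cite{elda}. The stopping rule of \cite{elda} applies at the index
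\[
N(\etol)=\min\{k:\sigma\eps_k<\etol\}.
\]

\section{Convergence Analysis}\label{sec:conv}

The first three assumptions below are those of \cite{elda}.
\begin{itemize}
\item[(A1)] $f$ has a Lipschitz gradient.
\item[(A2)] The Jacobian $\nabla g$ exists, is $L_g$-Lipschitz, and satisfies $\|\nabla g\|\le M$, where $M>0$.
\item[(A3)] $\phi$ is coercive.
\item[(A4)] $\alpha_k\ge a\eps_k$ for all $k$, where $a>0$ is fixed.
\end{itemize}
Some condition like (A4) is implicit in \cite{elda}: with summable step sizes the iterates can stall in the first stage. It holds if, after finitely many learned values, $\alpha_k$ is constant or is inherited from the previous line search. We assume (A1), (A2) and (A4) throughout. Assumption (A3) only serves to make the runs bounded.

Some conclusions improve under the following optional condition.
\begin{itemize}
\item[(S)] For a fixed $\eta>0$, every $v$-step satisfies $\phi_{\eps_k}(x_k)-\phi_{\eps_k}(x_{k+1})\ge(\eta/\eps_k)\|x_{k+1}-x_k\|^2$.
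\end{itemize}

In CT, the sinogram enters $\phi$ through the linear term $-\ip{A^\top b}{x}$ and a constant. We therefore consider, for each \emph{tilt} $w\in\R^n$, the problem in which $f$ is replaced by $f-\ip w\cdot$. From now on $\phi$ and $\phi_\eps$ include this term, while $F$ does not. The case $w=0$ is \eqref{eq:model}.

\begin{definition}[Clarke stationary point]
A point $x$ is stationary if $0\in\partial\phi(x)$, where $\partial$ is the Clarke subdifferential.
\end{definition}

Let $Y=\{y\in(\R^d)^m:\|y_i\|\le1\text{ for all }i\}$. For $\eps\ge0$ put
\[
Y_\eps(x)=\Big\{y\in Y:\ y_i=\frac{g_i(x)}{\|g_i(x)\|}\text{ whenever }\|g_i(x)\|>\eps\Big\},\qquad
q(x,y)=\nabla F(x)-w+\nabla g(x)^\top y .
\]
The chain rule for a finite convex function composed with a $C^1$ map \cite[Theorem 2.3.10]{clarke} gives $\partial\phi(x)=\{q(x,y):y\in Y_0(x)\}$. For $\eps>0$ we have $\nabla\phi_\eps(x)=q(x,y_\eps(x))$, where $y_\eps(x)\in Y_\eps(x)$ is the projection of $g(x)/\eps$ onto $Y$.

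The function $t\mapsto\|t\|^2e^{-\|t\|^2/\delta^2}$ and its first two derivatives are bounded. Hence $\bar r$ is bounded, and $\nabla F$ has a Lipschitz constant $L_F>0$. Put $\mu=L_F+\sqrt m L_g$. Then $\nabla\phi_\eps$ is Lipschitz with constant $L_\eps=\mu+M^2/\eps$. As in \cite{elda}, it is convenient to add $m\eps/2$ to $\phi_\eps$:
\[
\psi_\eps(x):=\phi_\eps(x)+\frac{m\eps}2=\max_{y\in Y}\Big\{F(x)-\ip wx+\ip y{g(x)}+\frac\eps2(m-\|y\|^2)\Big\}.
\]
This formula shows that $\psi_\eps$ is nondecreasing in $\eps$ and that $\phi\le\psi_\eps\le\phi+m\eps/2$. It also shows that $\psi_\eps+\frac\mu2\|\cdot\|^2$ is convex, so
\begin{equation}\label{eq:weak}
\psi_\eps(x)-\psi_\eps(x')\le\ip{\nabla\phi_\eps(x)}{x-x'}+\frac\mu2\|x-x'\|^2\qquad\text{for all }x,x'.
\end{equation}
Note that $\mu$ depends on neither $\eps$ nor $w$. We write $\Phi_k=\psi_{\eps_k}(x_k)$, and $B_R$ is the closed ball of radius $R$ about the origin.

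\subsection{Stationarity of All Accumulation Points}

The first lemma collects the elementary descent properties, which are essentially in \cite{elda}.

\begin{lemma}\label{lem:basic}
The line search terminates. There are $\beta,a_0,c_0>0$, independent of $w$ and of the run, with the following properties.
\begin{enumerate}
\item[(a)] $\Phi_{k+1}\le\psi_{\eps_k}(x_{k+1})\le\Phi_k-\beta\|x_{k+1}-x_k\|^2$.
\item[(b)] $h_k\ge a_0\eps_k$ at every $v$-step.
\item[(c)] Every step except possibly the first of its stage lowers $\phi_{\eps_k}$ by at least $c_0\eps_k^4$. Under (S), with $c_0$ depending also on $\eta$, it lowers $\phi_{\eps_k}$ by at least $c_0\eps_k^3$.
\item[(d)] Under (A3) every run is bounded. In a bounded run every stage is finite, $\eps_k\to0$, $x_{k+1}-x_k\to0$, and $\Phi_k$ decreases to a finite limit $\Phi_\infty$.
\end{enumerate}
Moreover, (S) holds if $\alpha_k\le1/L_{\eps_k}$ for all $k$.
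\end{lemma}

\begin{proof}
For $x^+=x-h\nabla\phi_\eps(x)$, the Lipschitz bound on the gradient gives
\begin{equation}\label{eq:desc}
\phi_\eps(x)-\phi_\eps(x^+)\ge(1/h-L_\eps/2)\|x^+-x\|^2 .
\end{equation}
So every $h\le1/(\tau+L_{\eps_k}/2)$ is accepted, and $h_k\ge\min\{\alpha_k,\rho/(\tau+L_{\eps_k}/2)\}$. Since $\eps_k\le\eps_0$, this proves (b). If $h\le1/L_\eps$, then \eqref{eq:desc} gives (S) with $\eta=M^2/2$.

Part (a) holds with $\beta=\min\{\tau,\iota/2\}$, because $\psi_\eps$ is monotone in $\eps$.

If $k$ is not the first index of its stage, then $\|\nabla\phi_{\eps_k}(x_k)\|\ge\sigma\gamma\eps_k$. A $u$-step then has length at least $\sigma\gamma\eps_k/c$, and a $v$-step has length at least $a_0\sigma\gamma\eps_k^2$. This gives (c).

Finally, $\phi(x_k)\le\Phi_k\le\Phi_0$, so (A3) implies boundedness. In a bounded run $\Phi_k$ is bounded below, and the rest of (d) follows from (a) and (c).
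\end{proof}

The modified ELDA of \cite{cdy} starts each line search from a fixed step size and uses the inequality in (S) in place of \eqref{eq:v}. The same proof applies with $\tau$ replaced by $\eta/\eps_k$ and $\beta=\min\{\eta/\eps_0,\iota/2\}$. Below we use only Lemma \ref{lem:basic}, the form of the two kinds of steps, and the reduction rule. Thus all results of this section also hold for the modified algorithm.

The gradient at $x_k$ may be large even when $x_k$ is close to a stationary point. We work instead with
\[
p_k=\argmin_p\big\{\psi_{\eps_k}(p)+2\mu\|p-x_k\|^2\big\},\qquad D_k=\Phi_k-\psi_{\eps_k}(p_k).
\]
The minimized function is strongly convex. Comparison with $p=x_k$ and the identity $\nabla\phi_{\eps_k}(p_k)=4\mu(x_k-p_k)$ give
\begin{equation}\label{eq:prox}
\|x_k-p_k\|^2\le\frac{D_k}{2\mu},\qquad\|\nabla\phi_{\eps_k}(p_k)\|^2\le8\mu D_k .
\end{equation}
One step may make little progress. The next lemma shows that a window of steps recovers a fixed fraction of $D_k$.

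\begin{lemma}\label{lem:window}
Let $\kappa=\min\{1/4,\ \beta/(2\mu),\ \beta\mu/(16c^2)\}$. For any $k<j$, at least one of the following holds.
\begin{enumerate}
\item[(i)] $\Phi_k-\psi_{\eps_{j-1}}(x_j)\ge\kappa D_k$.
\item[(ii)] Steps $k,\dots,j-1$ are $v$-steps, $\sum_{i=k}^{j-1}h_i<2/\mu$, and $\|\nabla\phi_{\eps_{j-1}}(x_j)\|^2\ge\mu D_k/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=p_k$, $D=D_k$ and $\Delta=\Phi_k-\psi_{\eps_{j-1}}(x_j)\ge0$. Suppose that $\Delta<\kappa D$, so that $D>0$. Lemma \ref{lem:basic}(a) gives
\begin{equation}\label{eq:sq}
\sum_{i=k}^{j-1}\|x_{i+1}-x_i\|^2\le\Delta/\beta<D/(2\mu).
\end{equation}
Consider any $x$ and $0<\eps\le\eps_k$ with $\psi_\eps(x)\ge\Phi_k-\Delta$ and $\|x-p\|^2\le D/\mu$. Since $\psi_\eps(p)\le\psi_{\eps_k}(p)=\Phi_k-D$, inequality \eqref{eq:weak} yields
\begin{equation}\label{eq:angle}
\ip{\nabla\phi_\eps(x)}{x-p}\ge D-\Delta-D/2\ge D/4,\qquad\text{and hence}\qquad\|\nabla\phi_\eps(x)\|^2\ge\mu D/16 .
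\end{equation}

We show by induction that $\|x_i-p\|^2\le D/\mu$ for $k\le i\le j$, and that steps $k,\dots,i-1$ are $v$-steps. For $i=k$ this follows from \eqref{eq:prox}. Suppose it holds up to some $i<j$. Then \eqref{eq:angle} applies to $(x_i,\eps_i)$. If step $i$ were a $u$-step, \eqref{eq:u} would give $\Delta\ge\beta\mu D/(16c^2)\ge\kappa D$, which is false. So it is a $v$-step, and
\[
\|x_{i+1}-p\|^2\le\|x_i-p\|^2-h_iD/2+\|x_{i+1}-x_i\|^2 .
\]
Summing these inequalities and using \eqref{eq:prox} and \eqref{eq:sq}, we get
\[
\|x_{i+1}-p\|^2<\frac D\mu-\frac D2\sum_{t=k}^{i}h_t .
\]
This completes the induction. For $i=j-1$ it also gives $\sum_{t=k}^{j-1}h_t<2/\mu$. The last claim in (ii) is \eqref{eq:angle} for $(x_j,\eps_{j-1})$.
\end{proof}

\begin{theorem}\label{thm:all}
In every bounded run,
\begin{equation}\label{eq:tail}
\kappa D_k\le\Phi_k-\Phi_\infty\qquad\text{for all }k.
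\end{equation}
Every accumulation point $\bar x$ of $\{x_k\}$ is stationary and satisfies $\phi(\bar x)=\Phi_\infty$.
\end{theorem}

\begin{proof}
We may assume $D_k>0$. Apply Lemma \ref{lem:window} with $j=k_l+1$ and $l$ large. Since $\|\nabla\phi_{\eps_{j-1}}(x_j)\|<\sigma\gamma\bar\eps_l\to0$, alternative (ii) fails, and (i) gives \eqref{eq:tail}.

By \eqref{eq:prox}, it follows that $x_k-p_k\to0$ and $\nabla\phi_{\eps_k}(p_k)\to0$. Take a subsequence along which $x_k\to\bar x$ and $y_{\eps_k}(p_k)\to\bar y$. Since $\eps_k\to0$, we have $\bar y\in Y_0(\bar x)$, and by continuity $q(\bar x,\bar y)=0$. So $\bar x$ is stationary. The last claim follows from $0\le\Phi_k-\phi(x_k)\le m\eps_k/2$.
\end{proof}

\subsection{Convergence of the Whole Sequence}

We use the following facts about a locally Lipschitz map from an open subset of $\R^n$ to $\R^n$ \cite{eg}. It sends null sets to null sets. It is differentiable almost everywhere. By the area formula, the points where its derivative is singular have a null image.

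\begin{lemma}\label{lem:eb}
There is a Lebesgue null set $\mathcal N\subset\R^n$, depending only on $F$ and $g$, with the following property. If $w\notin\mathcal N$ and $x^*$ is stationary, then there is $C$ such that
\begin{equation}\label{eq:eb}
\|x-x^*\|\le C\big(\|q(x,y)\|+\eps\big)
\end{equation}
for all $x$ near $x^*$, all $\eps\ge0$ and all $y\in Y_\eps(x)$. In particular, the stationary points are isolated.
\end{lemma}

\begin{proof}
\emph{Step 1: the null set.} Let $I\subset\{1,\dots,m\}$ and $G=(g_i)_{i\in I}$. On the open set $\Omega=\{x:g_i(x)\ne0\text{ for all }i\notin I\}$, the function $F_I=F+\sum_{i\notin I}\|g_i\|$ has a locally Lipschitz gradient. Let $G_J$ consist of some $\nu$ scalar components of $G$, where $0\le\nu\le n$. Define
\begin{gather*}
\mathcal M=\{x\in\Omega:G_J(x)=0,\ \rank\nabla G_J(x)=\nu\},\qquad
Z=\{x\in\mathcal M:G(x)=0,\ \rank\nabla G(x)=\nu\},\\
\mathcal D(x)=\Big\{\sum_{i\in I}\nabla g_i(x)^\top y_i:\ \|y_i\|\le1\Big\}.
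\end{gather*}
The set $\mathcal M$ is a $C^1$ submanifold of dimension $n-\nu$, and $Z$ is closed in $\mathcal M$. Every point of $\R^n$ lies in $Z$ for some choice of $I$ and $G_J$. For $x\in Z$, the matrices $\nabla G(x)^\top$ and $\nabla G_J(x)^\top$ have the same range, and this range is the span of $\mathcal D(x)$.

Cover $\mathcal M$ by countably many $C^1$ parametrizations $\pi:U\to\mathcal M$, with $U\subset\R^{n-\nu}$ open. For each of them consider the locally Lipschitz map
\[
\Lambda:U\times\R^\nu\to\R^n,\qquad\Lambda(u,z)=\nabla F_I(\pi(u))+\nabla G_J(\pi(u))^\top z .
\]
Call a pair $(u,z)$ with $\pi(u)\in Z$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item[(1)] $\nu<n$ and $u$ is not a Lebesgue density point of $\pi^{-1}(Z)$;
\item[(2)] $\nabla G_J(\pi(u))^\top z$ lies on the relative boundary of $\mathcal D(\pi(u))$;
\item[(3)] $\Lambda$ has no invertible derivative at $(u,z)$.
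\end{enumerate}
The pairs of type (1) form a null set by the density theorem.

For type (2), the pairs with $\pi(u)\in Z$ and $\nabla G_J(\pi(u))^\top z\in\mathcal D(\pi(u))$ form a closed subset $E$ of $U\times\R^\nu$. Each nonempty fibre $E_u$ is a compact convex set with $0$ in its interior. Type (2) means that $z$ lies on its boundary $E_u\setminus\bigcup_{j\ge2}(1-1/j)E_u$. These pairs form a Borel set with null fibres, which is null by Fubini's theorem.

By the facts recalled above, the image under $\Lambda$ of all bad pairs is null. Let $\mathcal N$ be the union of these countably many images.

\emph{Step 2: a violating sequence is tangent to $\mathcal M$.} Let $w\notin\mathcal N$ and let $x^*$ be stationary. Choose $I$, $G_J$ and $\pi$ with $x^*=\pi(u^*)\in Z$. Stationarity means that $\omega:=w-\nabla F_I(x^*)\in\mathcal D(x^*)$. Hence $w=\Lambda(u^*,z^*)$ for some $z^*$, and this pair is not bad. In particular, $\omega$ lies in the relative interior of $\mathcal D(x^*)$.

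Suppose that \eqref{eq:eb} fails. Then there are $x^j\to x^*$, $\eps^j\ge0$ and $y^j\in Y_{\eps^j}(x^j)$ such that $t_j=\|x^j-x^*\|>0$ and
\[
\|q(x^j,y^j)\|+\eps^j=o(t_j).
\]
We may assume that $(x^j-x^*)/t_j\to\xi$, where $\|\xi\|=1$, and that $y^j\to\bar y$. For large $j$ and $i\notin I$ we have $\|g_i(x^j)\|>\eps^j$. Therefore
\begin{equation}\label{eq:res}
\nabla F_I(x^j)+\nabla G(x^j)^\top y^j_I=w+o(t_j),
\end{equation}
and in the limit $\nabla G(x^*)^\top\bar y_I=\omega$.

If $i\in I$ and $\nabla g_i(x^*)\xi\ne0$, then $g_i(x^j)=t_j\nabla g_i(x^*)\xi+o(t_j)$ eventually has norm greater than $\eps^j$. So $\bar y_i$ is the unit vector in the direction of $\nabla g_i(x^*)\xi$. It follows that
\[
\ip\omega\xi=\sum_{i\in I}\|\nabla g_i(x^*)\xi\|=\max_{\omega'\in\mathcal D(x^*)}\ip{\omega'}\xi .
\]
A linear function that attains its maximum over a convex set at a relative interior point is constant on that set. Since $0\in\mathcal D(x^*)$, we conclude that $\nabla G(x^*)\xi=0$. Thus $\nu<n$, and $\xi=\nabla\pi(u^*)\xi'$ for some $\xi'\ne0$.

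\emph{Step 3: the contradiction.} Since $u^*$ is a density point, there are $u^j\in\pi^{-1}(Z)$ with $u^j=u^*+t_j\xi'+o(t_j)$. Then $\pi(u^j)=x^j+o(t_j)$. The gradients in \eqref{eq:res} are locally Lipschitz and the $y^j$ are bounded, so \eqref{eq:res} remains true with $\pi(u^j)$ in place of $x^j$.

Because $\pi(u^j)\in Z$, there is $z^j$ with $\nabla G(\pi(u^j))^\top y_I^j=\nabla G_J(\pi(u^j))^\top z^j$. Hence
\[
\Lambda(u^j,z^j)-\Lambda(u^*,z^*)=o(t_j).
\]
The matrix $\nabla G_J(x^*)^\top$ is injective, so $z^j\to z^*$. Since $\Lambda$ has an invertible derivative at $(u^*,z^*)$, we get $u^j-u^*=o(t_j)$. This contradicts $\xi'\ne0$ and proves \eqref{eq:eb}. Taking $\eps=0$ and $q(x,y)=0$ shows that $x^*$ is isolated.
\end{proof}

\begin{theorem}\label{thm:main}
Let $w\notin\mathcal N$. Then every bounded run converges to a stationary point $x^*$, and
\begin{equation}\label{eq:rates}
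\|x_{k_l+1}-x^*\|=O(\bar\eps_l),\qquad|\phi(x_k)-\phi(x^*)|+\|x_k-x^*\|^2=O(\eps_k).
\end{equation}
If (S) holds, then moreover
\[
\eps_k=O(1/k),\qquad\|x_k-x^*\|=O(1/k),\qquad N(\etol)=O(1/\etol).
\]
The constants may depend on the run.
\end{theorem}

\begin{proof}
The accumulation points of a bounded sequence with $x_{k+1}-x_k\to0$ form a connected set. By Theorem \ref{thm:all} and Lemma \ref{lem:eb}, they are isolated stationary points. So there is only one, $x^*$, and $x_k\to x^*$.

The first estimate in \eqref{eq:rates} is \eqref{eq:eb} at the checkpoints. For $k$ in stage $l+1$, the local Lipschitz continuity of $\phi$ then gives
\[
\phi(x^*)=\Phi_\infty\le\Phi_k\le\Phi_{k_l+1}\le\phi(x_{k_l+1})+m\eps_k/2\le\phi(x^*)+C\eps_k .
\]
This proves the estimate for the values, and \eqref{eq:tail} gives $D_k=O(\eps_k)$. Since $p_k\to x^*$, we can apply \eqref{eq:eb} at $p_k$ for large $k$. Together with \eqref{eq:prox} this yields
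\begin{equation}\label{eq:dist}
\|x_k-x^*\|\le C\big(\sqrt{D_k}+\eps_k\big),
\end{equation}
which completes the proof of \eqref{eq:rates}.

Now assume (S). Fix a late stage $l$; the constants below do not depend on $l$. Write $\eps=\bar\eps_l$, $k^-=k_{l-1}+1$ and $k^+=k_l+1$. For $k^-\le k\le k^+$ put
\[
d_k=\|x_k-x_{k^+}\|,\qquad E_k=\phi_\eps(x_k)-\phi_\eps(x_{k^+}).
\]
The $E_k$ are nonnegative and nonincreasing. Both $x_{k^-}$ and $x_{k^+}$ are checkpoints, so $d_{k^-}\le C\eps$. The functions $\phi_\eps$ are uniformly Lipschitz on bounded sets, so $E_{k^-}\le C\eps$. We first show that $E_k$ falls to $O(\eps^2)$ within $O(1/\eps)$ steps.

Call a step \emph{long} if it is a $u$-step, or a $v$-step with $h_k>1/\mu$. Let $j\ge k^-$ be the first index such that $j=k^+$, or step $j$ is long, or $\sum_{k^-\le k<j}h_k\ge1/\mu$. Then $\sum_{k^-\le k<j}h_k\le2/\mu$, so $j-k^-\le C/\eps$. For $k^-\le k<j$, inequality \eqref{eq:weak} gives
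\begin{equation}\label{eq:rec}
d_{k+1}^2\le(1+\mu h_k)d_k^2-2h_kE_k+\|x_{k+1}-x_k\|^2 .
\end{equation}
By (S), the last terms have sum at most $\eps E_{k^-}/\eta\le C\eps^2$. Since $\prod(1+\mu h_k)\le e^2$, we obtain $d_k\le C\eps$ for $k^-\le k\le j$.

We claim that $E_j\le C\eps^2$. This is clear if $j=k^+$. If $\sum_{k^-\le k<j}h_k\ge1/\mu$, it follows by summing \eqref{eq:rec} and using $E_k\ge E_j$. In the remaining case step $j$ is long. Let $t$ be its length, so that $\|\nabla\phi_\eps(x_j)\|\le\max\{c,\mu\}t$. Lemma \ref{lem:basic}(a) and \eqref{eq:weak} give
\[
\beta t^2\le E_j\le\max\{c,\mu\}\,t\,d_j+\mu d_j^2/2 .
\]
Hence $t\le Cd_j$ and $E_j\le Cd_j^2\le C\eps^2$, as claimed.

By Lemma \ref{lem:basic}(c), at most $1+E_j/(c_0\eps^3)\le C/\eps$ steps of the stage remain after index $j$. So stage $l$ has $O(1/\bar\eps_l)$ steps. Summing a geometric series gives $k=O(1/\eps_k)$ and the bound on $N$.

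It remains to show that $\|x_k-x^*\|\le C\eps$ throughout the stage. For $k\le j$ this follows from $d_k\le C\eps$. For $j<k<k^+$, apply Lemma \ref{lem:window} to the pair $(k,k^+)$. It gives
\[
D_k\le\max\{E_k/\kappa,\ 16(\sigma\gamma\eps)^2/\mu\}\le C\eps^2 ,
\]
and \eqref{eq:dist} finishes the proof.
\end{proof}

\subsection{Iteration Complexity}

We now give bounds that do not need (S) and are uniform over runs. Fix $R\ge1$, and consider tilts $w\in B_R$ and runs contained in $B_R$. In this subsection the constants depend only on $R$, $F$, $g$ and the parameters of the algorithm, including $a$ and, when (S) is used, $\eta$.

\begin{lemma}\label{lem:count}
Let $\eps=\bar\eps_l$. For a suitable constant $C_1$, let $\mathcal S_l$ be the set of integer powers of $2$ in $[\eps^{3/2}/C_1,C_1]$. Under (S), use the interval $[\eps/C_1,C_1]$ instead. Then there are sets $\mathcal K_s$, $s\in\mathcal S_l$, of indices of stage $l$ such that
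\begin{equation}\label{eq:stage}
k_l-k_{l-1}\le\frac C\eps\Big(1+\sum_{s\in\mathcal S_l}|\mathcal K_s|\Big).
\end{equation}
For distinct $k,k'\in\mathcal K_s$ we have $|\Phi_k-\Phi_{k'}|>s^2/4$, and every $k\in\mathcal K_s$ satisfies
\begin{equation}\label{eq:near}
\|x_k-p_k\|+\|\nabla\phi_\eps(p_k)\|\le Cs,\qquad0\le\Phi_k-\psi_\eps(p_k)\le Cs^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\lceil2/(\mu a_0\eps)\rceil$. Omit the first step of the stage. Divide the others into consecutive blocks of $W$ steps, with fewer than $W$ steps left over. For a block starting at $k$, let $\Delta_k=\Phi_k-\psi_\eps(x_{k+W})$.

By Lemma \ref{lem:basic}(b), alternative (ii) of Lemma \ref{lem:window} is impossible on a block. So $\kappa D_k\le\Delta_k$. By Lemma \ref{lem:basic}(c), $\Delta_k\ge\eps^3/C$, and $\Delta_k\ge\eps^2/C$ under (S). Also $\Delta_k\le C$, because the run stays in $B_R$.

Put $k$ in $\mathcal K_s$ if $s^2/4<\Delta_k\le s^2$. For $C_1$ large, this assigns each block to exactly one $s\in\mathcal S_l$, which proves \eqref{eq:stage}. If $k<k'$ lie in $\mathcal K_s$, then $\Phi_k-\Phi_{k'}\ge\Delta_k>s^2/4$. Finally, \eqref{eq:near} follows from $D_k\le s^2/\kappa$ and \eqref{eq:prox}.
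\end{proof}

\begin{theorem}\label{thm:mean}
For $0<\etol\le1/2$ there is a Borel function $\overline N$ on $B_R$ such that $N(\etol)\le\overline N(w)$ for every run in $B_R$ with tilt $w$, and
\[
\int_{B_R}\overline N(w)\,dw\le C\,\etol^{-1}\log\etol^{-1}.
\]
Moreover, for almost every $w\in\R^n$, every bounded run satisfies $\eps_k=O(k^{-1}\log^3k)$.
\end{theorem}

\begin{proof}
Let $\eps=\bar\eps_l$, and let $\phi_\eps^0$ be the smoothed objective with zero tilt. Define
\[
P(z)=\argmin_p\big\{\phi^0_\eps(p)+2\mu\|p-z\|^2\big\},\qquad T(z)=4\mu(z-P(z))=\nabla\phi_\eps^0(P(z)).
\]
These maps do not depend on $w$. By \eqref{eq:weak}, $\ip{z-z'}{P(z)-P(z')}\ge\frac34\|P(z)-P(z')\|^2$. So $P$ is $\frac43$-Lipschitz and $T$ is $10\mu$-Lipschitz.

Consider a run with tilt $w$ and an index $k\in\mathcal K_s$, and put $\tilde x_k=x_k+w/(4\mu)$. Completing the square shows that $P(\tilde x_k)=p_k$, so $T(\tilde x_k)-w=4\mu(x_k-p_k)$. By \eqref{eq:near}, for a suitable constant $C_2$, the ball of radius $s$ about $\tilde x_k$ lies in
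\[
\mathcal E_{l,s}(w)=\{z\in B_{C_2}:\|T(z)-w\|\le C_2s\}.
\]

These balls have bounded overlap. Indeed, if the balls for $k,k'\in\mathcal K_s$ meet, then $\|p_k-p_{k'}\|\le Cs$. Applying \eqref{eq:weak} to $p_k,p_{k'}$ in both orders and using \eqref{eq:near}, we get $|\Phi_k-\Phi_{k'}|\le Cs^2$. The values are $s^2/4$-separated, so for each $k$ there are at most $C$ such $k'$. Consequently $|\mathcal K_s|\le Cs^{-n}\vol\mathcal E_{l,s}(w)$, and \eqref{eq:stage} gives
\[
k_l-k_{l-1}\le\frac{C\,\Theta_l(w)}{\bar\eps_l},\qquad\text{where}\quad\Theta_l(w)=1+\sum_{s\in\mathcal S_l}s^{-n}\vol\mathcal E_{l,s}(w).
\]
The Borel function $\Theta_l$ does not depend on the run. By Fubini's theorem,
\[
\int_{\R^n}\vol\mathcal E_{l,s}(w)\,dw=\vol(B_{C_2})\vol(B_{C_2s})\le Cs^n .
\]
Since $|\mathcal S_l|\le C(1+l)$, we have $\int_{B_R}\Theta_l\le C(1+l)$. The first claim follows by taking $\overline N=C\sum\Theta_l/\bar\eps_l$, where the sum is over all $l$ with $\sigma\bar\eps_l\ge\etol$.

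The series $\sum_l(1+l)^{-3}\Theta_l$ is integrable on $B_R$, so $\Theta_l(w)=O(l^3)$ for almost every $w\in B_R$. For such $w$ we get $k=O(\eps_k^{-1}\log^3\eps_k^{-1})$, and hence $\eps_k=O(k^{-1}\log^3k)$. Letting $R$ range over the positive integers proves the second claim.
\end{proof}

\begin{corollary}\label{cor:ct}
Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has full column rank.
\begin{enumerate}
\item[(a)] For almost every $b$, every run converges to a stationary point with the rates of Theorem \ref{thm:main}, and $\eps_k=O(k^{-1}\log^3k)$.
\item[(b)] Let $b$ be random, with a bounded density of bounded support, and let $x_0$ lie in a fixed bounded set. Then $N(\etol)$ is at most a random variable of mean $O(\etol^{-1}\log\etol^{-1})$. The starting point, candidates and trial step sizes may depend on $b$.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to a constant, $f$ is $\frac12\|Ax\|^2$ tilted by $w=A^\top b$. Since $\bar r$ is bounded and $A$ is injective, $\phi$ is coercive, uniformly for $b$ in a bounded set. So all runs are bounded, and in (b) they lie in a common ball. The map $A^\top$ is surjective. Hence preimages of null sets are null, and in (b) the tilt has a bounded density of bounded support. Apply Theorems \ref{thm:main} and \ref{thm:mean}.
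\end{proof}

Part (a) applies with probability one whenever the sinogram has a density. The rank condition suits the low-current scans of \cite{elda}, which have eight times as many rays as pixels, but it excludes sparse-view scans. The next theorem needs neither a rank condition nor generic data.

We use two facts about an o-minimal structure on the real field \cite{vdd}. First, a definable family of nonempty sets has a definable selection. Second, for a definable family of maps from subsets of $\R$ to $\R^n$, each domain splits into a uniformly bounded number of points and open intervals such that every coordinate is $C^1$ and monotone on each interval. The network in \cite{elda} is piecewise polynomial. Its model is therefore definable in the real exponential field, which is o-minimal \cite{wilkie}.

\begin{theorem}\label{thm:def}
Suppose that $F$ and $g$ in \eqref{eq:model} are definable in a common o-minimal structure. Then all runs in $B_R$ satisfy $N(\etol)\le C\etol^{-5/2}$. Under (S) they satisfy $N(\etol)\le C\etol^{-2}$.
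\end{theorem}

\begin{proof}
By \eqref{eq:near}, there is $C_3$ such that the points $p_k$, $k\in\mathcal K_s$, lie in
\[
X_{\eps,s}=\{p\in B_{C_3}:\|\nabla\phi_\eps(p)\|\le C_3s\}.
\]
For $t\in V_{\eps,s}:=\psi_\eps(X_{\eps,s})$, select $p(t)\in X_{\eps,s}$ with $\psi_\eps(p(t))=t$, definably in $(\eps,s,t)$. The set $V_{\eps,s}$ splits into at most $C$ points and intervals as above. On each interval the curve $p$ has length at most $2nC_3$, and
\[
1=\ip{\nabla\phi_\eps(p(t))}{p'(t)}\le C_3s\|p'(t)\|.
\]
So each interval has length at most $Cs$.

The values $\Phi_k$, $k\in\mathcal K_s$, are $s^2/4$-separated and lie within $Cs^2$ of $V_{\eps,s}$. Since $s\le C_1$, this gives $|\mathcal K_s|\le C/s$. By \eqref{eq:stage}, stage $l$ has at most $C\bar\eps_l^{\,-5/2}$ steps, and at most $C\bar\eps_l^{\,-2}$ under (S). Sum over the stages with $\sigma\bar\eps_l\ge\etol$.
\end{proof}

\section{Examples and Sharpness Results}\label{sec:ex}

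All examples have $\lambda=0$ and satisfy (A1)--(A4).

\subsection{A Semialgebraic Problem on Which ELDA Does Not Converge}

In the first example the smoothed objective has two valleys at distance of order $\sqrt\eps$, which slope in opposite directions. Each reduction of $\eps$ sends the iterate from one valley to the other.

\begin{proposition}\label{prop:osc}
Fix any $\rho,\gamma,\eps_0,\sigma,c,\iota,\tau$. For every sufficiently small $\alpha>0$ there are a semialgebraic map $g:\R^2\to\R^3$ and points $b,x_0\in\R^2$ with the following property. For $f(x)=\frac12\|x-b\|^2$, the run with $\alpha_k=\alpha$ and exact candidates does not converge, whatever the $\tau_k$ are. Even its checkpoints do not converge.
\end{proposition}

\begin{proof}
\emph{A profile function.} Choose $\varrho\in(0,\frac12)$ with $\frac12+\varrho>\gamma$, and put $K=\frac12-2\varrho^2\in(0,\frac12)$. Choose $0<t_1<t_2<\varrho$ so close to $\varrho$ that
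\[
q_\pm(t):=\tfrac12+t\pm\sqrt{\varrho^2-t^2}\in(\gamma,1)\qquad\text{for }t\in[t_1,t_2].
\]
Then $P(t):=q_+^2+q_-^2=1+2t-K$ and $q_++q_--P=K$. For $s\ge0$ define
\[
U(t,s)=-P(t)s+H_1(q_+(t)s)+H_1(q_-(t)s).
\]
This function is convex in $s$, and
\begin{equation}\label{eq:U}
U(t,s)=P(t)(s^2/2-s)\ \text{ near }s=1,\qquad U(t,s)=Ks-1\ \text{ near }s=1/\gamma .
\end{equation}
So $s=1$ is its unique minimizer, and $U_0:=\min_{t\in[t_1,t_2]}\{U(t,1/\gamma)-U(t,1)\}>0$. Put
\[
\ell=\frac{t_2-t_1}{9\sigma},\qquad\theta(\xi)=t_2-\frac\sigma\ell(\xi-\ell)^2 .
\]
Then $\theta(\xi)\in[t_1,t_2]$ for $|\xi|\le2\ell$. Let
\[
\alpha\le\min\Big\{\frac{\gamma U_0}{2\tau},\frac1{2\tau},\frac\ell{2\sigma\eps_0}\Big\},\qquad B=\frac{1+\sqrt\gamma}{2\alpha K},\qquad\zeta_0=\sqrt{\frac{\eps_0}{\gamma B}} .
\]

\emph{The data.} Write $x=(\xi,\zeta)$ and $Q=[-\ell,\ell]\times[-\zeta_0,\zeta_0]$. Choose $b$ so that $(1-\alpha)Q+\alpha b$ does not meet $2Q$. On $2Q$, with $t=\theta(\xi\sign\zeta)$, define
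\[
G_\pm=q_\pm(t)B\zeta^2,\qquad G_0=C_0-f-P(t)B\zeta^2,
\]
where $C_0$ is so large that $G_0>\eps_0$. These functions are semialgebraic, and the factor $\zeta^2$ makes them $C^{1,1}$ across $\zeta=0$. Let $\chi$ be a piecewise polynomial $C^2$ cutoff that equals $1$ near $Q$ and is supported in the interior of $2Q$. Set
\[
g=\chi\,(G_+,G_-,G_0)+(1-\chi)(0,0,C'),\qquad C'=C_0+KB\zeta_0^2+\eps_0 ,
\]
regarded as three scalar features. Near $Q$ we have $\phi=C_0+KB\zeta^2$ and, for $\eps\le\eps_0$,
\[
\phi_\eps(x)=C_0-\eps/2+\eps\,U\big(\theta(\xi\sign\zeta),s\big),\qquad s=B\zeta^2/\eps .
\]

If $x_k\in Q$, then $z_{k+1}\notin2Q$, and $g$ is constant near $z_{k+1}$. So $u_{k+1}=z_{k+1}$ and $\phi_{\eps_k}(u_{k+1})\ge C'-\eps_0/2>\phi_{\eps_k}(x_k)$. The candidate is therefore rejected.

\emph{One stage.} Suppose that a stage with parameter $\eps$ starts at a point of $Q$ with $s=1/\gamma$. This holds for $x_0=(0,\zeta_0)$. By \eqref{eq:U}, the gradient there is $(0,2KB\zeta)$. The trial step maps $(\xi,\zeta)$ to $(\xi,-\sqrt\gamma\,\zeta)$, where $s=1$. It lowers $\phi_\eps$ by at least $\eps U_0$. Its squared length is $2\alpha K(1+\sqrt\gamma)\eps/\gamma\le2\alpha\eps/\gamma$, so it is accepted.

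Let $\omega=\pm1$ be the new sign of $\zeta$. On the line where $s=1$ and $\sign\zeta=\omega$, \eqref{eq:U} gives
\[
\partial_\zeta\phi_\eps=0,\qquad\phi_\eps=\text{const}+\frac{\eps\sigma}\ell(\xi-\omega\ell)^2 .
\]
Each further trial step keeps $\zeta$ fixed and multiplies $\xi-\omega\ell$ by $1-2\alpha\eps\sigma/\ell\in[0,1)$. It stays in $Q$. It lowers $\phi_\eps$ by at least $\frac\alpha2\|\nabla\phi_\eps\|^2$, so it is accepted. The stage ends as soon as $|\xi-\omega\ell|<\gamma\ell/2$. Then $\eps$ is multiplied by $\gamma$, and the next stage again starts with $s=1/\gamma$.

The sign $\omega$ changes at every stage. Hence the checkpoints satisfy $\xi<-\ell/2$ and $\xi>\ell/2$ alternately.
\end{proof}

\subsection{Sharpness of the Generic Rates}

The next two examples hold for open sets of sinograms. Part (a) shows that the logarithm in Corollary \ref{cor:ct}(b) is necessary. Part (b) shows that the rate $1/k$ in Theorem \ref{thm:main} cannot be improved.

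\begin{proposition}
Let $f(x)=\frac12\|x-b\|^2$, let $g(x)$ be the first coordinate of $x$, and let $L_\eps=1+1/\eps$.
\begin{enumerate}
\item[(a)] Let $n=1$, $b\in[\gamma/4,\gamma/2]$ and $\alpha_k=1/(\tau+L_{\eps_k}/2)$. Then $N(\etol)\ge C^{-1}\etol^{-1}\log\etol^{-1}$ for small $\etol$, uniformly in $b$, $x_0$ and the candidates.
\item[(b)] Let $n=2$, $0<b_1<1$ and $\alpha_k=1/L_{\eps_k}$. Use exact candidates, and suppose that the second coordinate of $x_0$ differs from $b_2$. Then neither $\eps_k$ nor $\|x_k-x^*\|$ is $o(1/k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) On $[-\eps,\eps]$ we have $\phi_\eps'(x)=L_\eps x-b$, and outside this interval $|\phi_\eps'|\ge1-b$. The minimizer is $x_\eps=b/L_\eps$. By the reduction test of the preceding stage, a late stage with parameter $\eps$ starts at $b\eps/\gamma+O(\eps^2)$. There $\phi_\eps'=b(1/\gamma-1)+O(\eps)$. Since $b/\gamma\le1/2$, the corresponding sublevel set of $\phi_\eps$ is an interval centred at $x_\eps$ and contained in $(-\eps,\eps)$.

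Within the stage $\phi_\eps'(x_k)\ne0$. A candidate that does not increase $\phi_\eps$ satisfies
\[
|u_{k+1}-x_k|\le2|x_k-x_\eps|=2|\phi'_\eps(x_k)|/L_\eps .
\]
So \eqref{eq:u} fails once $L_\eps>2c$. The first trial step is accepted by \eqref{eq:desc}, and it multiplies $\phi'_\eps$ by $-(L_\eps-2\tau)/(L_\eps+2\tau)$. Bringing $|\phi_\eps'|$ below $\sigma\gamma\eps$ therefore takes $(1+o(1))\log(1/\eps)/(4\tau\eps)$ steps. Apply this to the last stage with $\sigma\eps\ge\etol$.

(b) Let $t_k$ be the distance from the second coordinate of $x_k$ to $b_2$. Both kinds of steps satisfy $t_{k+1}\ge(1-\alpha_k)t_k=t_k/(1+\eps_k)$. If $\eps_k=o(1/k)$, then $t_k\ge k^{-o(1)}$. This contradicts $t_{k_l+1}<\sigma\gamma\eps_{k_l}$. Hence $\limsup_lk_l\bar\eps_l>0$. As in (a), the first coordinate of $x_{k_l+1}$ is $b_1\bar\eps_l+O(\bar\eps_l^{\,2})$, whereas $x^*=(0,b_2)$.
\end{proof}

\subsection{Sharpness of the Exponents for Definable Models}

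\begin{proposition}
For each $\nu<5/2$ there are a semialgebraic problem and a run for which $N(\etol)$ is not $O(\etol^{-\nu})$. For each $\nu<2$ there is such a run that also satisfies (S).
\end{proposition}

\begin{proof}
We may assume $\nu>1$. Write $x=(\xi,\zeta)$ and let $g(x)=\xi$. For an even $p\ge4$, let $f(x)=\zeta^p/p$ if $|\zeta|\le1$, and $f(x)=|\zeta|-1+1/p$ otherwise. Choose $\eps_0$ so small that
\[
\sigma\eps_0\le1,\qquad2(p-1)\eps_0\le1,\qquad8\tau\eps_0<\gamma^2(1-\gamma^2).
\]
Start at $(\sigma\eps_0^2,1)$ and use exact candidates with $\tau_k=\alpha_k$. The candidate then coincides with the first trial gradient step.

Write $\eps=\eps_k$ and $\Gamma=\zeta_k^{p-1}$. Take $\alpha_k=2\eps$ if $\Gamma^2\ge8\tau\sigma^2\eps^3$, and $\alpha_k=(1-\gamma^2)\eps$ otherwise. We check by induction that $|\xi_k|=\sigma\eps_k^2$ and $0<\zeta_k\le1$.

In the first case the step changes the sign of $\xi$ and lowers $\phi_\eps$ by at least $\eps\Gamma^2$. Since $\tau(4\sigma^2\eps^4+4\eps^2\Gamma^2)\le\eps\Gamma^2$, it is accepted. The new gradient has norm at least $\sigma\eps$, so the stage continues.

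In the second case the step multiplies $\xi$ by $\gamma^2$. It is accepted, because $\nabla\phi_\eps$ is $1/\eps$-Lipschitz and $\alpha_k\le\eps\le1/(2\tau)$. The squared norm of the new gradient is at most $\sigma^2\gamma^4\eps^2+8\tau\sigma^2\eps^3<(\sigma\gamma\eps)^2$, so the stage ends.

In both cases $\zeta_{k+1}=\zeta_k(1-\alpha_k\zeta_k^{p-2})\in(0,\zeta_k)$. This completes the induction and gives $\zeta_{k+1}^{2-p}-\zeta_k^{2-p}\le C\eps_k$. At the $l$-th checkpoint, $\zeta^{p-1}\le C\bar\eps_l^{\,3/2}$. Hence, for large $l$,
\[
\sum_{k\le k_l}\eps_k\ge C^{-1}\,\bar\eps_l^{\ -\frac32\cdot\frac{p-2}{p-1}} .
\]
If $N(\etol)=O(\etol^{-\nu})$, the left side is $O(\bar\eps_l^{\,1-\nu})$. So $\nu\ge1+\frac32\cdot\frac{p-2}{p-1}$, which fails for $\nu<5/2$ and large $p$.

For the second claim take $\alpha_k=\tau_k=1/L_{\eps_k}$, so that (S) holds. Again $\zeta_{k+1}^{2-p}-\zeta_k^{2-p}\le C\eps_k$, and the reduction test gives $\zeta^{p-1}\le\sigma\bar\eps_l$ at the $l$-th checkpoint. The same argument yields $\nu\ge1+\frac{p-2}{p-1}$, which fails for $\nu<2$ and large $p$.
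\end{proof}

\section{Conclusion}

All accumulation points of ELDA are stationary. With a full-rank system matrix, its iterates converge for almost every sinogram, and an exceptional set is unavoidable even for semialgebraic models. The complexity bounds have sharp exponents in the tolerance, and the mean bound is sharp including its logarithm. They are bounds for a fixed model: the constant obtained in Theorem \ref{thm:mean} can be exponential in $n$. The limit is a stationary point, and we do not claim that it is a local minimizer.

\end{document}
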